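# The Q-value Cost of Ignoring Actions in Stochastic Shortest Path Problems

Claude

*Autonomous unpublished manuscript*

## Abstract

Constraint generation solves Stochastic Shortest Path problems (SSPs) by leaving actions out until a separation oracle finds that they are needed. An ignored action is not free, because its Q-value may have to be recomputed as the value function changes. We determine how often this is necessary in the worst case, when transition probabilities are accessed through Q-value computations. Our lower bounds concern SSPs with $m$ actions and horizon $H$, where $m$ lies between a fixed polynomial in $H$ and $2^{\sqrt H}$. First, an algorithm that learns nothing about a rejected action except that it was rejected must either admit $\Omega(m)$ actions or compute $\Omega(mH)$ Q-values. Consequently, no ordering of Bellman backups beats Value Iteration in the worst case by more than a logarithmic factor. Second, every algorithm needs $\Omega(m\sqrt{H/\log m})$ Q-values, even if it chooses each action and value function adaptively and receives exact answers. Both bounds hold for randomised algorithms and constant-factor approximation, and both are tight up to logarithmic factors.

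## 1 Introduction

In a planning problem, an agent chooses actions in order to reach a goal at low cost. Stochastic Shortest Path problems (SSPs) [Bertsekas and Tsitsiklis, 1991] model the case where actions have random outcomes. The basic operation of an SSP solver is to compute a *Q-value*, the expected cost of one action under the current value function. Value Iteration (VI) [Bellman, 1957], iLAO\* [Hansen and Zilberstein, 2001] and LRTDP [Bonet and Geffner, 2003] use it inside Bellman backups, which evaluate all actions of a state.

Schmalz and Trevizan [2026] observed that much of this work goes into evaluating the same unneeded actions many times. Their algorithm CG-iLAO\* keeps only some actions in its partial SSP. It re-checks the others when their constraints may have become violated, and in experiments this saves many Q-values. It is natural to ask how far the idea can go. *Can a good enough separation oracle make an unneeded action a one-time expense, or nearly so?*

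There are reasons for hope. Dijkstra's algorithm evaluates each deterministic action once, and so does backward induction on an acyclic SSP. In every SSP, one Q-value per action verifies the optimal value function. We show that the answer is nevertheless no, and we determine the true cost. Let $m$ be the number of actions, and let the horizon $H$ bound the expected number of steps of an optimal policy.

| Class of algorithms | Q-values necessary | Q-values sufficient |
|---|---|---|
| Constraint generation that admits at most a small constant fraction of the actions | $\Omega(mH)$ | $\tilde O(mH)$ on the hard instances |
| Bellman backups in any order | $\Omega(mH)$ | $\tilde O(mH)$ |
| Arbitrary use of exact Q-values | $\Omega(m\sqrt{H/\log m})$ | $\tilde O(m\sqrt H)$ |

The lower bounds are our main contribution. They hold for $H^{70}\le m\le 2^{\sqrt H}$, for randomised algorithms, and for any constant approximation factor. We have not tried to optimise the exponent 70. The upper bounds assume costs of at least 1 and known bounds on the horizon and the optimal costs. They combine known techniques, and we include them to show tightness.

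The lower bounds count queries. The algorithm knows the states, costs and successor sets, and has unlimited time and memory, but it pays for information about probabilities. Reading one probability costs one Q-value. The bounds therefore do not limit the running time of a solver that reads the whole transition table.

To see the difficulty, picture many hub states, each with many probabilistic actions. Almost all of these actions are useless. A few contain, within their outcome distribution, a scrambled name of another hub, and retrying such an action takes the agent to that hub. One chain of such actions leads to the goal. Once the algorithm knows the current end of the chain, one Q-value per action reveals the next link. Before then, there are too many names to test. We prove that almost every link costs a fresh pass over a constant fraction of the actions.

The paper is organised as follows.

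- Section 2 defines SSPs and the three classes of algorithms.
- Section 3 proves a lower bound for an abstract game about finding a hidden chain.
- Section 4 embeds the game in an SSP.
- Section 5 derives the lower bounds.
- Section 6 gives the matching upper bounds.
- Sections 7 to 9 cover related work, the conclusion and future work.

## 2 Background

**Definition 1 (SSP).** An SSP has a finite set of states, an initial state $s_0$, a goal state, and a set $A(s)$ of actions for each non-goal state $s$. Each action $a$ belongs to one state and has a cost $C_a\ge1$ and an outcome distribution $p_a$. The total number of actions is $m$.

A policy $\pi$ chooses an action in each state, and $V^\pi(s)$ is its expected cost to reach the goal from $s$. We assume that $V^*=\min_\pi V^\pi$ is finite. A policy is *$\alpha$-optimal* if $V^\pi(s_0)\le\alpha V^*(s_0)$. The SSP has *horizon $H$* if some optimal policy takes at most $H$ expected steps from every state.

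Value functions are real vectors that vanish at the goal. For $a\in A(s)$, the Q-value under $V$ is
$$Q_V(s,a)=C_a+\langle p_a,V\rangle .$$
We call $V$ *monotonic* if $V(s)\le Q_V(s,a)$ for all $s$ and $a\in A(s)$. These are the constraints of the SSP's linear program, and they imply $V\le V^*$.

Every algorithm below is given everything about the SSP except the probabilities, including the support of each $p_a$. It may be randomised and adaptive, and it may use any heuristic computed from this information.

**Definition 2 (Q-value algorithm).** A Q-value algorithm repeatedly chooses $(s,a,V)$ and receives the exact real number $Q_V(s,a)$.

**Definition 3 (Constraint-generation algorithm).** A constraint-generation algorithm repeatedly makes a *check*: it chooses $(s,a,V,\theta)$ and asks whether $Q_V(s,a)<\theta$, or alternatively whether $Q_V(s,a)\le\theta$. If so, $a$ is *admitted*, and $p_a$ is revealed in full. Otherwise the algorithm learns only that the answer is no. Each check costs one Q-value, and all computation on admitted actions is free.

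A check with $\theta=V(s)-\epsilon$ is the test that CG-iLAO\* uses to find a violated constraint. Definition 3 allows any separation oracle built from such tests, at any value functions.

**Definition 4 (Backup algorithm).** A backup algorithm repeatedly chooses $(s,V)$. It receives $\min_{a\in A(s)}Q_V(s,a)$ and one greedy action $a$, under a fixed tie-breaking order, together with $p_a$. Each backup costs $|A(s)|$ Q-values.

Asynchronous VI, iLAO\* and LRTDP are backup algorithms, provided that their heuristic does not read the hidden probabilities.

## 3 The Hidden Chain Game

Throughout Sections 3 to 5, $H$ is a sufficiently large integer, $o(1)$ refers to $H\to\infty$, and $\delta=1/100$.

### 3.1 The Game

Fix integers $1\le D<L\le H$ and $K\ge1$, and a finite set $\mathcal Y$ of strings. There are $M=H^{32}$ *hubs*. Each hub owns $B\ge H^{35}$ *boxes*, so there are $N=MB$ boxes. Each box has $K$ *slots*. An instance is drawn as follows.

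1. For each ordered pair of hubs $(s,z)$, draw an independent uniform *name* $w_{s,z}\in\mathcal Y$. The names are public.
2. Fill every slot with an independent uniform string.
3. Each hub $z$ independently picks a uniform box $g(z)$ and a uniform slot in it. Let $\mathrm{next}(z)$ be the owner of $g(z)$. Hub $z$ overwrites the slot with $w_{\mathrm{next}(z),z}$. If several hubs pick the same box, only the one with the smallest index writes.

The *chain* starts at a fixed hub $z_0$ and continues with $z_{i+1}=\mathrm{next}(z_i)$. Let $\mathcal N$ be the event that $g$ is injective and $z_0,\dots,z_L$ are distinct. It fails with probability at most $M^2/N+L^2/M=o(1)$.

A *probe* applies a function $f:\mathcal Y^K\to\mathcal O$ from a fixed family $\mathcal F$ to the contents of one box. We assume only that
$$2|\mathcal F||\mathcal O|\le\exp(H^9).\tag{1}$$
The player makes probes and then outputs a hub. It *wins* if that hub is among $z_D,\dots,z_L$.

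The *history* $\eta$ of a box is the sequence of probes made to it, with their answers. Write $\Pr_0$ for probabilities when the box has uniform contents. Define the likelihood ratio
$$\ell_\eta(y)=\frac{\Pr[\text{the answers in }\eta\mid\text{a uniform box has a uniform slot overwritten by }y]}{\Pr_0[\text{the answers in }\eta]}.$$
For each $y$, this is a martingale under $\Pr_0$ that starts at 1. If $Y_J$ is the string in a uniformly random slot, Bayes' rule gives
$$\Pr\nolimits_0[Y_J=y\mid\eta]=\ell_\eta(y)/|\mathcal Y|.\tag{2}$$

**Definition 5 (Leakage).** For each box that no hub picks, draw an independent uniform slot $J$. The box *leaks* if $\ell_\eta(Y_J)>2$ at some point during its first $D$ probes. The player's *leakage* is the expected number of boxes that leak.

We will show that a player with small leakage needs $\Omega(ND)$ probes.

### 3.2 Hazards

A history *exposes* $y$ if it has more than $D$ probes, or if one of its prefixes has ratio $\ell(y)>2$. If $\eta$ is followed by the probe $f$, the *hazard* of $y$ is
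$$\varphi_{\eta,f}(y)=\mathbb E_0\big[\ell_{\eta'}(y)\,\mathbf 1\{\eta'\text{ exposes }y\text{ and }\eta\text{ does not}\}\;\big|\;\eta\big],$$
where $\eta'$ is the extended history. The martingale property gives $0\le\varphi_{\eta,f}\le2$. Let $\bar\varphi_{\eta,f}$ be the average of the hazard over $y\in\mathcal Y$. By (2), it is the conditional probability under $\Pr_0$ that this probe is the first to expose $Y_J$. Only the first $D+1$ probes of a box have nonzero hazard.

Suppose that step $t$ applies $f$ to a box with owner $s$ and history $\eta$. Put $\varphi_t(z)=\varphi_{\eta,f}(w_{s,z})$ and $\bar\varphi_t=\bar\varphi_{\eta,f}$. Define
$$X_t(z)=\frac1N\sum_{t'\le t}\varphi_{t'}(z),\qquad \bar X_t=\frac1N\sum_{t'\le t}\bar\varphi_{t'}.$$
The player knows these numbers before it sees the answer at step $t$. Informally, $X_t(z)$ is the effort spent on finding $g(z)$. The first lemma says that only a few hubs can receive much more effort than a random string does.

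**Lemma 1.** Let $\sigma=H^{13}$. With probability $1-o(1)$ the names are *good*, in the following sense. For every sequence of probes and answers with $\bar X_t\le\delta$, fewer than $\sigma$ hubs have $X_t(z)>2\delta$.

*Proof.* Let $\Phi$ be the set of all hazard functions, including the zero function. By (1), $|\Phi|\le(2|\mathcal F||\mathcal O|)^{D+1}\le\exp(H^{10})$.

Fix a set $Z$ of $\sigma$ hubs and one function $\varphi^s\in\Phi$ for each hub $s$. The $M\sigma$ names $w_{s,z}$ with $z\in Z$ are independent. By Hoeffding's inequality,
$$\sum_s\frac1\sigma\sum_{z\in Z}\big(\varphi^s(w_{s,z})-\bar\varphi^s\big)\le\frac{\delta M}{H}\tag{3}$$
fails with probability at most $\exp(-\delta^2MH^{11}/2)$. There are at most $M^\sigma\exp(MH^{10})$ choices of $Z$ and the functions. So with probability $1-o(1)$, (3) holds for all of them.

Now fix a sequence of probes and a set $Z$ of $\sigma$ hubs. Let $\varphi^s$ maximise the term for $s$ in (3). That maximum is nonnegative because $0\in\Phi$. The boxes of $s$ receive at most $B(D+1)\le BH$ probes with nonzero hazard. Hence the average of $X_t(z)-\bar X_t$ over $Z$ is at most $(BH/N)(\delta M/H)=\delta$. Some $z\in Z$ therefore has $X_t(z)\le2\delta$. ∎

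To study one hub $z$, we compare the real experiment with the experiment $\Pr_z$ in which $z$ takes no part in the writing. Let $\mathcal G_t$ be the information consisting of the names, the player's coins, the picks of all hubs other than $z$, and the first $t$ answers. Call a box *free* if no hub other than $z$ picks it. For a box $a$ with owner $s$, let $\ell_{a,t}$ be the ratio of $w_{s,z}$ under the history of $a$ after step $t$.

**Lemma 2.** If $E$ is determined by $\mathcal G_t$ and implies that $a$ is free, then
$$\Pr[E,\ g(z)=a]=\tfrac1N\,\mathbb E_z[\mathbf 1_E\,\ell_{a,t}].$$

*Proof.* Condition on $\mathcal G_0$, and in the real experiment also on $g(z)=a$, which has probability $1/N$. In both experiments the boxes are now independent. The probability of a sequence of answers is therefore a product with one factor per box. Only the factor of $a$ differs between the experiments, and the quotient of its two values is $\ell_{a,t}$. ∎

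### 3.3 Following the Chain

In this subsection the player takes exactly $T$ steps, possibly idling, and keeps $\bar X_T\le\delta$ on every run. Let $\tau(z)$ be the first step at which the history of $g(z)$ exposes $w_{\mathrm{next}(z),z}$, with $\tau(z)=\infty$ if there is none. Define the *targets*
$$\Theta_t=\{z:X_{t+1}(z)>2\delta\}\quad(0\le t<T),\qquad \Theta_T=\Theta_{T-1}\cup\{\text{the output}\}.$$
These sets increase with $t$, and the player knows $\Theta_t$ after $t$ answers. If the names are good, then $|\Theta_T|\le\sigma$.

The player *looks ahead* if $z_i\in\Theta_t$ and $t<\tau(z_j)$ for some $t\le T$, $j<D$ and $j<i\le L$.

For a position $j$ and a hub $z$, let $I_{j,z}$ be the event that the names are good and the chain first visits $z$ at position $j$. This event is determined by $\mathcal G_0$. For fixed $j$, these events are disjoint.

**Lemma 3.** The probability that the names are good, $\mathcal N$ holds and the player looks ahead is $o(1)$.

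*Proof.* Let $\Delta$ be the maximum, over hubs $u$, of the number of hubs that reach $u$ in at most $L$ applications of $\mathrm{next}$. Then $\Delta^2$ is at most the number of ordered pairs of hubs whose $L$-step orbits meet.

For two distinct hubs, reveal the at most $2L$ relevant values of $\mathrm{next}$ one at a time. The orbits can meet only if a new value lands on one of at most $4L$ hubs already seen. This has probability at most $8L^2/M$. Thus $\mathbb E\Delta^2\le M+8L^2M$, and $\mathbb E\Delta\le3L\sqrt M$.

Fix $j<D$ and a hub $z$. Let $W_t$ be the set of hubs that reach $\Theta_t$ in at most $L$ applications of $\mathrm{next}$ without using $\mathrm{next}(z)$. This set is determined by $\mathcal G_t$. With good names, $|W_T|\le\sigma\Delta$. For each box $a$, let $\nu_a$ be the first $t$ at which its owner lies in $W_t$.

Suppose that $\mathcal N$ and $I_{j,z}$ hold and that the player looks ahead at position $j$. Then $a=g(z)$ is free, $\nu_a\le T$ and $\nu_a<\tau(z)$. The last inequality gives $\ell_{a,\nu_a}\le2$. Apply Lemma 2 to each $a$ and each value of $\nu_a$. The probability of this situation is at most
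$$\frac2N\sum_a\Pr\nolimits_z[I_{j,z},\ \nu_a\le T]=\frac2M\,\mathbb E_z\big[\mathbf 1_{I_{j,z}}|W_T|\big]\le\frac{2\sigma}M\,\mathbb E\big[\mathbf 1_{I_{j,z}}\Delta\big].$$
Summing over $z$ and $j$ gives at most $6\sigma LD/\sqrt M\le6/H$. ∎

Call a position $i<D$ *cheap* if $\tau(z_i)\le T$ and $X_{\tau(z_i)}(z_i)\le4\delta$.

**Lemma 4.** For each $i<D$, the probability that the names are good, $\mathcal N$ holds and $i$ is cheap is at most $4\delta$.

*Proof.* Fix $z$ and $t$. The probe at step $t$ and the number $X_t(z)$ are determined by $\mathcal G_{t-1}$. Under $\Pr_z$, given $\mathcal G_{t-1}$, a free box is uniform among the contents consistent with its history. Lemma 2 and the definition of hazard therefore give
$$\Pr[\mathcal N,\ I_{i,z},\ \tau(z)=t,\ X_t(z)\le4\delta]\le\mathbb E_z\Big[\mathbf 1_{I_{i,z}}\frac{\varphi_t(z)}N\mathbf 1\{X_t(z)\le4\delta\}\Big].$$
On every run, $\sum_t\varphi_t(z)\mathbf 1\{X_t(z)\le4\delta\}\le4\delta N$. Sum over $t$ and then over $z$. ∎

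We now remove the restriction on $\bar X_T$ and combine the lemmas.

**Theorem 1.** A player that makes at most $\delta^2ND/3$ probes and has leakage at most $\delta^2N/3$ wins with probability at most $1/10$.

*Proof.* Let $T=\lfloor\delta^2ND/3\rfloor$. We first bound $\mathbb E\sum_t\bar\varphi_t$.

- Boxes picked by some hub contribute at most $M(D+1)\le\delta^2N/3$.
- The other boxes have uniform contents. They contribute the expected number of such boxes whose string $Y_J$ becomes exposed. Each of these either leaks or receives more than $D$ probes. So their contribution is at most $\delta^2N/3+T/D\le2\delta^2N/3$.

Hence $\mathbb E\bar X_T\le\delta^2$. Modify the player to idle from the first step that would raise $\bar X$ above $\delta$. By Markov's inequality, this changes its winning probability by at most $\delta$.

Suppose that the names are good, $\mathcal N$ holds, and the modified player wins without looking ahead. Its output lies in $\Theta_T$, so $\tau(z_j)\le T$ for all $j<D$. Let $F_0=0$ and $F_i=\max_{j<i}\tau(z_j)$. We have $X_{F_i}(z_i)\le2\delta$, since otherwise the player would look ahead at $t=F_i-1$.

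Each step raises $X(z_i)$ by at most $2/N$. So $i$ is cheap unless $\tau(z_i)>F_i+\delta N$. In that case $F_{i+1}>F_i+\delta N$, which can happen for at most $T/(\delta N)\le D/2$ positions. Thus at least $D/2$ positions are cheap. By Lemma 4 and Markov's inequality, this has probability at most $8\delta$.

With Lemmas 1 and 3, the original player wins with probability at most $9\delta+o(1)\le1/10$. ∎

## 4 SSPs that Hide a Chain

Fix an integer $\alpha\ge1$ and an integer $m$ with $H^{70}\le m\le2^{\sqrt H}$. Take $B=\lfloor m/(2M)\rfloor$, so that $m/3\le N\le m/2$. Let $D$ and $K$ satisfy
$$L=10^4\alpha D,\qquad KL\le H.$$
Strings have $r=H^2$ positions over an alphabet of $q=2H^3$ letters. Put $R=rq$.

The states are $s_0$, the goal, the hubs, and a *relay* $(s,i,x)$ for each hub $s$, position $i$ and letter $x$. Every action costs 1. It reaches the goal with probability $1/H$, and otherwise behaves as follows.

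- At $s_0$ there is an action leading to each hub of a fixed set $\mathcal U$. This set has $\lfloor M/(100D)\rfloor$ hubs and does not contain $z_0$.
- At $z_0$ there is an action leading to the goal.
- At relay $(s,i,x)$ there is an action leading back to $s$, and one leading to each hub $z$ with $w_{s,z}(i)=x$.
- Each box $a$ of hub $s$ is an action at $s$. It leads to the $R$ relays of $s$ with distribution
$$\mu_a=\Big(1-\frac1H\Big)\mu^Y_a+\frac1{HR}\mathbf 1+\xi_a .$$

Here $\mu_a^Y$ is the distribution of $(s,i,Y_j(i))$ for a uniform slot $j$ and a uniform position $i$, where $Y_1,\dots,Y_K$ are the contents of $a$. There are two versions of the term $\xi_a$. In the *plain* version it is zero. In the *smoothed* version it is $m^{-2}$ times an independent standard Gaussian vector on the subspace orthogonal to $\mathbf 1$. Chebyshev's inequality shows that, with probability $1-o(1)$, every coordinate of every $\xi_a$ has absolute value below $1/(HR)$. Then each $\mu_a$ is a distribution with full support.

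There are at most $M+MR+M^2r\le m/2$ actions other than boxes, and they are determined by the names. We duplicate some of them to obtain exactly $m$ actions. Every policy takes at most $H$ expected steps. There are $O(H^{37})$ states, however large $m$ is.

**Lemma 5.** In either version, with probability at least $0.97$, the action at $s_0$ of every $\alpha$-optimal policy leads to one of $z_D,\dots,z_L$.

*Proof.* We assume the following three events.

1. $\mathcal N$ holds and the terms $\xi_a$ are small as above. This fails with probability $o(1)$.
2. The chain first enters $\mathcal U$ at a position between $D$ and $500D$. Until the chain repeats, each new hub is uniform. So this fails with probability at most $0.01+(1-1/(101D))^{500D}+o(1)\le0.02+o(1)$.
3. Every slot has fewer than $H$ *accidents*. An accident is a position at which a slot of hub $s$ agrees with some $w_{s,z}$, where $z\in\{z_0,\dots,z_{L-1}\}$ did not write that slot. Given the picks, accidents at different positions of a slot are independent and have probability at most $L/q$. So this fails with probability at most $NK(rL/q)^H\le mH2^{-H}=o(1)$.

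*A cheap policy.* At $z_{i+1}$, apply the box $g(z_i)$. With probability at least $1/(2K)$, the resulting relay has an action leading to $z_i$. Take that action if it exists, and otherwise return to $z_{i+1}$. Each link takes at most $4K$ expected steps, and early arrival at the goal only helps. Hence
$$V^*(s_0)\le2+2000KD.$$

*Other hubs are expensive.* Let $d(z_i)=i$ for $i<L$, and let $d=L$ on all other hubs. At a relay or at $s_0$, let $d$ be the minimum of $d$ over the hubs that its actions lead to. Let $d=0$ at the goal. We claim that $V=Kd/4$ is monotonic.

The possibility of early arrival at the goal lowers any Q-value by at most $KL/(4H)\le1/4$. So it suffices to show that, apart from this possibility, each action lowers $d$ by at most $3/K$ in expectation. Actions other than boxes do not lower $d$. For a box of hub $s$ there are three contributions.

- The part of $\mu_a$ that does not come from $\mu_a^Y$ has mass $1/H$. It contributes at most $L/H\le1/K$.
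- Accidents have mass at most $H/r=1/H$. They also contribute at most $1/K$.
- Any other outcome can lower $d$ only if its slot was written by some $z_i$ with $i<L$. Then $s=z_{i+1}$, and the decrease is at most 1. At most one slot is written, and it has mass at most $1/K$.

This proves the claim. A policy whose first action leads to a hub with $d=L$ therefore costs at least
$$1+\Big(1-\frac1H\Big)\frac{KL}4\ \ge\ \frac{KL}4=2500\alpha KD\ >\ \alpha V^*(s_0).$$
So an $\alpha$-optimal policy starts at a hub in $\mathcal U\cap\{z_0,\dots,z_{L-1}\}$. By event 2, this hub is among $z_D,\dots,z_L$. ∎

## 5 Lower Bounds

Call an SSP an *$(m,H)$-instance* if it has $m$ actions, all costs are 1, and every policy takes at most $H$ expected steps. In the next three statements, $\alpha\ge1$ is any constant, $c>0$ depends only on $\alpha$, $H$ is sufficiently large, and $H^{70}\le m\le2^{\sqrt H}$. We may round $\alpha$ up to an integer. We give the algorithm the names and all actions other than boxes, which can only help it.

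### 5.1 Constraint Generation and Bellman Backups

**Theorem 2.** There is a distribution over $(m,H)$-instances with the following property. A constraint-generation algorithm that makes at most $cmH$ checks, and admits at most $cm$ actions in expectation, returns an $\alpha$-optimal policy with probability at most $1/4$.

*Proof.* Use the plain version with $K=1$ and $D=\lfloor H/(10^4\alpha)\rfloor$. Identify a string $y$ with the indicator vector in $\mathbb R^R$ of its pairs $(i,y(i))$. The Q-value of a box is an affine function of this vector. A check is therefore a probe that returns $y$ if $y$ lies in a chosen halfspace, and returns "no" otherwise.

Halfspaces in $\mathbb R^R$ have VC dimension $R+1$. By Sauer's lemma, $|\mathcal F|\le(|\mathcal Y|+1)^{R+1}$. Also $|\mathcal O|=|\mathcal Y|+1$ and $|\mathcal Y|=q^r$, so (1) holds.

To bound the leakage, fix a box that no hub picks. Condition on everything except its uniform string. Until the box is admitted, it receives a fixed sequence of checks. Let $u$ be the fraction of strings rejected by all of the first $D$ of these checks.

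If $u\ge1/2$, the ratio $\ell$ stays at most $1/u\le2$ before admission, so the box leaks only if it is admitted. If $u<1/2$, the box is admitted with probability greater than $1/2$. In both cases, the probability that it leaks is at most twice the probability that it is admitted. The leakage is thus at most $2cm$.

For small $c$, we have $2cm\le\delta^2N/3$ and $cmH\le\delta^2ND/3$. Regard the hub chosen at $s_0$ as the player's output. By Theorem 1 and Lemma 5, the success probability is at most $0.1+0.03$. ∎

An optimal policy for these instances uses only $O(H^{37})$ actions, a vanishing fraction of $m$. Still, to avoid admitting a constant fraction of the actions, an algorithm must check the average action $\Omega(H)$ times.

**Corollary 1.** On the same distribution, a backup algorithm that computes at most $cmH$ Q-values returns an $\alpha$-optimal policy with probability at most $1/4$.

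*Proof.* We simulate a backup at a hub with $B$ checks. Scan the boxes in random order, and check each against the best Q-value found so far. Use a strict or weak check as the tie-breaking order requires. The admitted boxes are record minima of a random permutation, so their expected number is at most $1+\ln B$. There are at most $cmH/B$ backups at hubs. The expected number of admissions is at most $cmH(1+\ln B)/B\le cm$, and Theorem 2 applies. ∎

The same scan simulates the greedy selection that CG-iLAO\* makes when it expands a state. A second pass finds any tied actions. So Theorem 2 covers CG-iLAO\* with single-greedy or tied-greedy expansion, as well as any replacement for its separation oracle that is built from checks.

### 5.2 Arbitrary Use of Q-values

An algorithm can remember the Q-values of the actions it rejects, and can choose value functions purely to learn about them. To defeat such algorithms we hide each name among many slots. We use the Gaussian term to limit the information in an exact real answer.

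**Theorem 3.** There is a distribution over $(m,H)$-instances on which every Q-value algorithm that makes at most $cm\sqrt{H/\ln m}$ queries returns an $\alpha$-optimal policy with probability at most $1/4$.

*Proof.* Let $\beta=6\ln m$ and $K=\lceil18D\beta/\delta^2\rceil$. Let $D$ be the largest integer for which $KL\le H$. Then $D=\Theta(\sqrt{H/\ln m})$. Use the smoothed version, conditioned on the terms $\xi_a$ being small. This conditioning changes probabilities by $o(1)$, so we analyse the unconditioned experiment.

*From real answers to probes.* A query to box $a$ reveals $\langle\mu_a,v\rangle$ for some $v\in\mathbb R^R$. By linearity, we may assume that $v$ is a unit vector orthogonal to $\mathbf 1$ and to the previous queries to $a$. The answer is then
$$(1-1/H)\langle\mu_a^Y,v\rangle+m^{-2}G,$$
where $G$ is a standard Gaussian independent of the contents and of all earlier answers.

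A player can imitate this answer. It rounds the coordinates of $v$ to multiples of $m^{-5}$, obtaining $\tilde v\in[-1,1]^R$. It probes for $\langle\mu_a^Y,\tilde v\rangle$, also rounded to a multiple of $m^{-5}$. It then scales the result and adds its own Gaussian noise.

The mean of the imitation is off by at most $2m^{-5}$, so the error in total variation is at most $2m^{-3}$ per query. There are at most $m^2$ queries, so the total error is $o(1)$. These probes have $|\mathcal O|\le e^\beta$ and $|\mathcal F|\le e^{R\beta}$, so (1) holds.

*Leakage.* Fix a box that no hub picks, and condition on everything except its contents. Its first $D$ probes form a decision tree. Let $\eta$ be the final history of this tree. Its entropy is at most $D\beta$.

The function $\psi(x)=x\ln x-x+1$ is convex and nonnegative, and $\psi(x)\ge x/6$ for $x\ge2$. For each $y$, stop the martingale $\ell(y)$ when it first exceeds 2, and let $\ell^{\mathrm{stop}}(y)$ be the stopped value. By (2) and optional stopping,
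$$\Pr\nolimits_0[\text{leak}]=\frac1{|\mathcal Y|}\sum_y\mathbb E_0\big[\ell^{\mathrm{stop}}(y)\,\mathbf 1\{\ell^{\mathrm{stop}}(y)>2\}\big]\le\frac6{|\mathcal Y|}\sum_y\mathbb E_0\,\psi(\ell_\eta(y))=6\,I(Y_J;\eta),$$
where $I$ denotes mutual information. The slots are independent and identically distributed, so
$$I(Y_J;\eta)\le\frac1K\sum_{j=1}^KI(Y_j;\eta)\le\frac1K\,I(Y_1,\dots,Y_K;\eta)\le\frac{D\beta}K.$$
The leakage is therefore at most $6ND\beta/K\le\delta^2N/3$.

For small $c$, the number of probes is at most $\delta^2ND/3$. By Theorem 1 and Lemma 5, the success probability is at most $0.13+o(1)$. ∎

The number of states does not grow with $m$. So these bounds also rule out algorithms that add any fixed polynomial in the number of states and $H$ to their query count.

Conversely, Theorem 3 does not depend on having many actions per state. Replace each choice of action by a binary tree of deterministic unit-cost moves of depth $\lceil\log_2m\rceil$. This multiplies the cost of every policy by the same factor, and increases $m$ and $H$ by a factor of $O(\log m)$. The bound therefore holds with two actions per state, up to logarithmic factors.

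## 6 Matching Upper Bounds

In this section the SSP is arbitrary. The algorithm knows an integer horizon bound $H$ and a number $V_{\max}\ge\max_sV^*(s)$. Adding a constant to a value function means adding it at the non-goal states.

We follow the scheme of Jin et al. [2025], which solves a sequence of problems with a shorter horizon and reuses one set of samples for all of them. A Q-value algorithm can sample an outcome of an action with $O(\log m)$ queries, by binary search with indicator value functions.

Let $1\le k\le H$ be an integer and $\gamma=1-1/k$. For $U\ge0$, let $F(U)$ be the unique solution $W$ of the contracting equation
$$W(s)=\min_{a\in A(s)}Q_{\gamma W+(1-\gamma)U}(s,a).\tag{4}$$
A *subsolution* satisfies (4) with $\le$ and lies below $F(U)$. A *supersolution* satisfies it with $\ge$ and lies above $F(U)$. It follows that $F$ is monotone, $F(V^*)=V^*$, and $F(U+t)\le F(U)+t$ for $t\ge0$. Let $N^*(s)\le H$ be the expected number of steps of an optimal policy $\pi^*$.

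**Lemma 6.** For $\lambda\ge0$, we have $F(V^*+\lambda N^*)\le V^*+\lambda'N^*$, where $\lambda'=\lambda/(1+k/H)$.

*Proof.* Put $\kappa=\gamma\lambda'+(1-\gamma)\lambda=\lambda'(1+1/H)$. Then
$$Q_{V^*+\kappa N^*}(s,\pi^*(s))=V^*(s)+\kappa(N^*(s)-1)\le V^*(s)+\lambda'N^*(s).$$
So $V^*+\lambda'N^*$ is a supersolution. ∎

**Lemma 7.** Let $Z$ be a subsolution of (4) with $F(U)-Z\le u$. Suppose that we have $b$ samples of each action, independent of $U$ and $Z$. With $m$ Q-values we can compute a subsolution $Z'$ with $F(U)-Z'\le0.93u$, except with probability $m(800k+2)e^{-b/(800k)}$.

*Proof.* Let $\hat p_a$ be the empirical distribution of $a$. Compute the scaled slacks
$$e_a=\big(Q_{\gamma Z+(1-\gamma)U}(s,a)-Z(s)\big)/u\ \ge0 .$$
Let $y$, which takes values in $[0,1]$, be the unique solution of
$$y(s)=\min\Big\{1,\ \min_{a\in A(s)}\big(e_a+\gamma\langle\hat p_a,y\rangle\big)\Big\}.$$
Return $Z'=Z+u(y^2/2-1/200)$, where squares are taken entrywise. For the analysis, let $x=(F(U)-Z)/u$ and $\theta=1/(100k)$. Then $x$ takes values in $[0,1]$ and satisfies $x(s)\le e_a+\gamma\langle p_a,x\rangle$.

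*Concentration.* Fix a vector $f$ with values in $[0,1]$. Let $\bar f$ and $v$ be its mean and variance under $p_a$. For a random outcome $s'$, consider the variables $f(s')^2-\bar f^2$ and $v-2(f(s')-\bar f)$. The inequality $e^t\le1+t+t^2$, valid for $t\le1$, shows that each of these variables $X$ has $\mathbb Ee^{-X/4}\le1$. By Markov's inequality, each of
$$\langle\hat p_a,f^2\rangle\ge\langle p_a,f\rangle^2-\theta/2,\qquad\langle p_a,f^2\rangle\ge\langle\hat p_a,f\rangle^2-\theta/2$$
fails with probability at most $e^{-b\theta/8}$. We apply the first to $f=x$.

The vector $y$ depends on the samples, so for the second we use the leave-one-out method of Agarwal et al. [2020]. Let $y^t$ solve the equation for $y$ with the term of $a$ replaced by a constant $t\in[0,1]$. It is independent of the samples of $a$, is 1-Lipschitz in $t$, and equals $y$ for some $t$. Apply the second inequality to $y^t$ at the $800k+1$ multiples of $\theta/8$ in $[0,1]$. Outside the stated failure probability, for all $a$,
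$$\langle\hat p_a,x^2\rangle\ge\langle p_a,x\rangle^2-\theta,\qquad\langle p_a,y^2\rangle\ge\langle\hat p_a,y\rangle^2-\theta.$$

*Progress.* Since $0\le x\le1$ and $e_a\ge0$,
$$x(s)^2\le2e_a+\gamma\langle p_a,x\rangle^2\le2e_a+\gamma\langle\hat p_a,x^2\rangle+\theta.$$
Also $\theta/2=(1-\gamma)/200$. So $x'=x^2/2-1/200$ satisfies $x'(s)\le e_a+\gamma\langle\hat p_a,x'\rangle$, and hence $x'\le y$. The same calculation for $y$, with $p_a$ and $\hat p_a$ exchanged, shows that $Z'$ is a subsolution.

Finally, $(F(U)-Z')/u=x-y^2/2+1/200$. Where $x\le0.9$, this is at most $0.905$. Elsewhere $y\ge0.4$, and it is at most $0.925$. ∎

**Theorem 4.** Let $\epsilon,\rho\in(0,1)$ and $\Lambda=\ln(3mHV_{\max}/(\epsilon\rho))$.

1. VI started from $V_{\max}$ finds a $(1+\epsilon)$-optimal policy with $O(mH\Lambda)$ Q-values.
2. A randomised Q-value algorithm finds such a policy with probability at least $1-\rho$, using $O(m\sqrt H\Lambda^3)$ Q-values.

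*Proof.* It suffices to find $U$ with $V^*\le U\le V^*+\epsilon/2$. Its greedy policy $\pi$ satisfies $Q_{V^*}(s,\pi(s))\le V^*(s)+\epsilon/2$. Costs are at least 1, so summing along trajectories gives $(1-\epsilon/2)V^\pi\le V^*$.

For $k=1$, the map $F$ is one sweep of VI, and part 1 follows from Lemma 6.

For part 2, take $k=\lceil\sqrt H\rceil$, $J=\lceil(2H/k)\ln(4HV_{\max}/\epsilon)\rceil$ and $\omega=\epsilon/(4J)$. Define an ideal sequence by $U_0=V_{\max}$, with $U_{j+1}$ obtained by rounding $F(U_j)$ up to a grid of width $\omega$. Each grid has an independent uniform offset. By Lemma 6 and induction,
$$V^*\le U_j\le V^*+V_{\max}(1+k/H)^{-j}N^*+j\omega.$$
So $U_J$ is accurate enough, and $0\le F(U_j)\le3HV_{\max}$ for all $j<J$.

Choose $n_0=O(\Lambda)$ with $0.93^{n_0}\cdot3HV_{\max}\le\rho\omega/(2Jm)$. Draw $n_0$ batches of $b=O(k\Lambda)$ samples per action, once and for all. To approximate $F(U_j)$, start from the subsolution $Z=0$ and apply Lemma 7 with batches $1,\dots,n_0$ in turn. Then round up to the same grid.

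The ideal $U_j$ depends only on the offsets. So when this procedure is run on $U_j$, each batch is independent of the input to which it is applied. For a suitable constant in $b$, all $Jn_0$ applications of Lemma 7 succeed with probability at least $1-\rho/2$.

Rounding then returns $U_{j+1}$, unless a grid point lies within $\rho\omega/(2Jm)$ below a coordinate of $F(U_j)$. Over all $j$ and all states, this has probability at most $\rho/2$. Outside these two events, the algorithm reproduces the ideal sequence.

Sampling costs $O(mn_0b\log m)$ Q-values, and the refinements cost $mJn_0$. Both are $O(m\sqrt H\Lambda^3)$. ∎

Part 1 matches Corollary 1. It also matches Theorem 2, because on those instances the simulation in Corollary 1 runs VI while admitting $o(m)$ actions in expectation. Part 2 matches Theorem 3.

## 7 Related Work

### 7.1 Ignoring Actions

Partial Expansion A\* [Yoshizumi et al., 2000] postpones unpromising successors in deterministic search. CG-iLAO\* [Schmalz and Trevizan, 2024, 2026] brings this idea to SSPs. Its authors prove correctness, show that one variant builds a minimal partial SSP under a perfect heuristic, and propose Q-values as a robust measure of effort. Our results concern the worst case of that measure and do not conflict with their experiments.

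Action elimination uses the Q-values of non-greedy actions, so it falls under Theorem 3 rather than Corollary 1. Vladimirsky [2008] gives conditions under which Dijkstra-like methods solve an SSP in one pass. Theorem 3 shows that, in the Q-value model, nothing comparable exists for general SSPs.

### 7.2 Lower Bounds

Chen and Wang [2017] bound the number of entries that must be read from a transition table. Goyal and Grand-Clément [2023] and Lee and Ryu [2023] bound the number of full sweeps for restricted or deterministic methods. The hard instances in these works can be solved with a constant number of Q-values per action. They do not constrain an algorithm that chooses which action to evaluate next. To our knowledge, Theorem 3 is the first superlinear lower bound for such algorithms with exact Q-values. It also implies a lower bound of $\Omega(\sqrt{H/\log m})$ on full sweeps.

Outside planning, Klein and Young [1999] bound the number of iterations of Dantzig–Wolfe methods, and Woodworth and Srebro [2016] bound component queries for finite sums. Our chain is a form of pointer chasing [Nisan and Wigderson, 1993]. The averaging over slots is a standard direct-sum argument [Bar-Yossef et al., 2004]. Gaussian noise is used to limit adaptive linear measurements in sparse recovery [Price and Woodruff, 2013]. What is new here is the embedding in an SSP, and the hazard analysis, which controls partial information about all hubs at once.

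### 7.3 Upper Bounds

Section 6 takes its variance reduction from Sidford et al. [2018]. It takes horizon reduction and sample reuse from Jin et al. [2025], whose trade-off between sweeps and samples gives $\tilde O(mH^{2/3})$ Q-values for discounted problems. The step to $\sqrt H$ uses the variance-sensitive ideas of Azar et al. [2013] and Agarwal et al. [2020].

## 8 Conclusion

When probabilities are accessed through Q-values, an unneeded action cannot in general be made a one-time expense. On our instances, a separation oracle that only accepts or rejects must admit a constant fraction of the actions or re-check them as often as VI does, up to a logarithmic factor. An algorithm that gathers information about the actions it does not use can lower the cost from about $H$ to about $\sqrt H$ Q-values per action. No Q-value algorithm can lower it further.

## 9 Future Work

Our instances have a large branching factor. Some growth is necessary, since an action with $b$ known outcomes is determined by $b$ Q-values. It would be useful to find the exact joint dependence on $b$ and $H$.

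Our proof also relies on hiding the magnitudes of the probabilities. We do not know whether polylogarithmically many Q-values per action suffice when all probabilities are known to within a constant factor.

Finally, Theorems 2 and 4 suggest a practical experiment: let CG-iLAO\* keep a few sampled outcomes of each ignored action, and use them to decide when to re-check it.
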